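\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Stop}{\mathit{Stop}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Verifying Nonblockingness for Copies of One Fixed Automaton Can Have Any Complexity in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study modular nonblockingness when all components are renamed copies of one fixed deterministic automaton, so that the input only says which events are shared. For every language in PSPACE, we construct an automaton whose problem is equivalent to that language under logarithmic-space Turing reductions. Moreover, no recursively enumerable criterion separates the automata with a logarithmic-space problem from those with a PSPACE-complete problem, and it is undecidable whether all systems built from a given automaton are nonblocking. If some events may be declared local, then every language in $\Pi_2^p$ is obtained, up to polynomial-time Turing reductions, already on lines in which neighbors share a single event. Hence, unless $\mathrm{P}=\mathrm{NP}$, a subgraph-closed class of architectures admits polynomial verification for every fixed automaton if and only if its paths have bounded length.
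\end{abstract}

\section{Introduction}
A discrete event system is nonblocking if whatever it has done so far can be completed to a marked behavior. Parallel composition does not preserve this property, and deciding whether a composition of deterministic finite automata (DFAs) has it is PSPACE-complete~\cite{RL05}. Masopust~\cite{M18} refined this bound in terms of the number of automata, studied systems with one shared event, and pointed out that practical instances may still be easy.

In those results, the automata are part of the input. A real plant, however, is assembled from a small library of machines and buffers~\cite{GBCR11}, and it grows by using more copies of them. It is thus natural to fix the library and to ask {\em which libraries admit efficient verification}. For constraint satisfaction with fixed relations over a finite domain, the analogous question has a complete answer: the problem is in P or NP-complete, according to a decidable criterion~\cite{Bul17,Zhuk20}.

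We show that nonblockingness has no such classification, and we determine which complexities occur. Up to logarithmic-space Turing reductions, they are exactly the complexities of the languages in PSPACE, even for libraries with one automaton (Theorem~\ref{main}). Tractability of a library is undecidable unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem~\ref{rice}). It is also undecidable whether a library yields only nonblocking systems (Theorem~\ref{always}).

One may hope that narrow interfaces help. The hardness proof of~\cite{M18} for one shared event uses cycles of growing prime lengths, and so it says nothing about a fixed library. We show that one automaton with local events can realize any given language of $\Pi_2^p$, up to polynomial-time Turing reductions, on lines with one shared event per link (Theorem~\ref{lines}). This identifies, unless $\mathrm{P}=\mathrm{NP}$, the subgraph-closed classes of architectures on which every library is tractable (Theorem~\ref{arch}).

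That small automata can be hard is known. Kozen's intersection problem~\cite{Koz77} is PSPACE-complete for automata with three states over a growing alphabet~\cite{BKMS16}, and it is folklore that a line of identical cells simulates a space-bounded machine. The difficulty here is the {\em upper\/} bound. The input may wire the copies with branches and cycles, or split the events of one interface among several neighbors, and no such wiring may encode anything harder than the chosen language.

The closest earlier result is due to Bodirsky and Grohe~\cite{BG08}, who showed that every problem is polynomial-time Turing equivalent to a constraint satisfaction problem over an infinite domain. Like them, we write inputs as labeled paths, but our constraints must be implemented by a finite automaton. Classifications are known for other questions on automata, such as membership in aperiodic transformation monoids~\cite{BMT92} (up to some unresolved cases) and homomorphisms from automatic structures to a fixed finite one~\cite{CM26}. Verification for all sizes of a prescribed family of networks, such as rings, is undecidable~\cite{AK86,Suz88}, whereas Theorem~\ref{always} quantifies over all wirings. Other borrowed ideas are credited where they are used.

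\section{Preliminaries}
A DFA $\A=(Q,\Sigma,\delta,q_0,F)$ has a partial transition function $\delta$; it is {\em complete\/} if $\delta$ is total. It is {\em nonblocking\/} if every string it generates is a prefix of a string it marks or, equivalently, if every reachable state can reach $F$. In a {\em parallel composition}, an event is executed jointly by all automata that have it in their alphabets, and a state is marked if all its components are~\cite{CL08}. A composition of DFAs over pairwise disjoint alphabets is nonblocking iff each of them is. We use this fact to treat unconnected parts separately.

A {\em module\/} is a nonblocking DFA with a possibly empty set of events declared {\em local}. A {\em copy\/} of a module is obtained by an injective renaming of its events. A {\em library\/} $\Gamma$ is a finite set of modules. A {\em system over $\Gamma$\/} is a finite list of copies of modules of $\Gamma$ in which no local event of a copy belongs to another copy. The problem $\NB(\Gamma)$ asks whether the composition of a given system over $\Gamma$ is nonblocking. It is in PSPACE~\cite{RL05,M18}. We write $\NB(\A)$ for $\NB(\{\A\})$.

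The {\em architecture\/} of a system is the bipartite graph that joins each copy to those of its events that are shared. A system $\A_1,\dots,\A_n$ is a {\em $k$-line\/} if neighbors in the list share at most $k$ events and no other two copies share any.

\begin{example}
Let $\A$ be the three-state DFA marking $\{ab\}$. The copies marking $\{ab\}$ and $\{bc\}$ form a nonblocking $1$-line. The copies marking $\{ab\}$ and $\{ba\}$ form a blocking $2$-line.
\end{example}

\begin{lem}[One module suffices]\label{single}
For every library $\Gamma$, one can construct a module $\A$ such that $\NB(\Gamma)$ and $\NB(\A)$ reduce to each other in logarithmic space. Both reductions map systems to systems, and the one from $\NB(\Gamma)$ preserves the architecture. If the modules of $\Gamma$ are complete and have no local events, so is $\A$.
\end{lem}
\begin{IEEEproof}
Make the alphabets of the modules disjoint, and let $\A$ be their composition. A copy of $\A$ can be replaced by one copy of each module. Conversely, a copy of a module of $\Gamma$ becomes a copy of $\A$ if we add the other modules on fresh events. The added automata are nonblocking and share nothing, so the answer does not change.
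\end{IEEEproof}

For complexity theory, see~\cite{Pap94}. We write $\le_{\log}$ and $\le_p$ for many-one reducibility in logarithmic space and in polynomial time. For a language $K$, let $K^\wedge$ be the set of all finite, possibly empty, lists of strings of $K$, in an encoding under which some string is not a list. Clearly, $K$ and $K^\wedge$ are equivalent under logarithmic-space Turing reductions.

A {\em bounded machine\/} is a deterministic one-tape Turing machine that always halts and never leaves the cells between the end markers of its input. We write its configurations as {\em rows\/} over $\Delta\setminus\{\#\}$, where $\Delta$ is a finite alphabet and one letter of a row also holds the state. A halting row is its own successor. There is a map $\varphi\colon\Delta^3\to\Delta$ that gives each letter of the next row from the three letters above it, with $\#$ standing beyond the ends, and with $\varphi(a,\#,c)=\#$. For a word $u=u_1\cdots u_n$ with $n\ge3$, let
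\[
\varphi(u)=\varphi(u_1,u_2,u_3)\cdots\varphi(u_{n-2},u_{n-1},u_n).
\]
Let $c_0,c_1,\dots$ be the rows on some input. We call $y=\#c_0\#$ the {\em header\/} and $\#c_0\#c_1\#\cdots$ the {\em history\/} of that input. Headers form a regular language, and no header is a proper prefix of another. By induction on positions, every $u$ with $|u|\ge|y|$ satisfies
\begin{equation}\label{hist}
u\text{ is a prefix of the history}\iff u\text{ is a prefix of }y\,\varphi(u).
\end{equation}

The {\em convolution\/} of a tuple of words over $\Lambda$ is obtained by writing them on parallel tracks and padding the shorter ones with $\square$. A relation on $\Lambda^*$ is {\em automatic\/} if the convolutions of its tuples form a regular language~\cite{KN95}. An {\em instance\/} over a set of relations is a finite set of constraints $R(z_1,\dots,z_k)$, each with pairwise distinct variables. It is {\em satisfiable\/} if some assignment of words to the variables meets all constraints.

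\section{Complexity of Nonblockingness for a Fixed Module}
Our main result is the following.

\begin{thm}[Fixed-module nonblockingness]\label{main}
For every language $K$ in PSPACE, there is a complete module $\A$ without local events such that
\[
K\le_{\log}\NB(\A)\le_{\log}K^\wedge .
\]
The first reduction produces only $2$-lines. The module can be computed from a polynomial $p$ and a machine deciding $K$ in space $p$.
\end{thm}

The proof has two steps. The first makes every wiring behave like a constraint satisfaction instance. Messages are encoded in the order of two events, as in content-oblivious communication~\cite{CCGS22}. We choose the code so that an automaton that sees only one of the two events, or sees them swapped, receives nothing. The relations $P_j$ below are needed only for Theorem~\ref{always}.

\begin{lem}[Signals]\label{signals}
For $j=1,\dots,r$, let $P_j$ and $R_j\ne\emptyset$ be automatic relations of arity $k_j\ge1$. One can construct complete modules $\A_1,\dots,\A_r$ without local events that have the following properties.

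The alphabet of $\A_j$ consists of $k_j$ disjoint ordered pairs of events, called {\em ports}. For a list $S$ of copies, let $I_R(S)$ be the instance with the constraint $R_j(z_1,\dots,z_{k_j})$ for each copy of $\A_j$ with ports $z_1,\dots,z_{k_j}$. Its variables are thus ordered pairs of events. Define $I_P(S)$ likewise. Then a system $S$ is blocking iff it has a sublist $S'$ such that $I_P(S')$ is satisfiable and $I_R(S')$ is not.
\end{lem}
\begin{IEEEproof}
Let $\Lambda$ be the alphabet of the relations, and let $\Theta=\Lambda\cup\{\square,\circ\}$, where $\circ$ is called {\em reset}. We identify $\Theta$ with $\{2,\dots,J-1\}$, where $J=|\Theta|+2$.

Let $z=(e,f)$ be an ordered pair of distinct events. A string $w$ {\em carries the signal $s\in\Theta$ on $z$\/} at a position if the event there is $f$ and the projection onto $\{e,f\}$ of the prefix up to that position ends with $efe^sf$. If $w$ carries a reset on $z$, let $\mathit{first}_z(w)$ and $\mathit{last}_z(w)$ be the words formed by the signals on $z$ before the first reset and after the last reset, respectively, with $\square$ erased. These words depend only on $w$ and $z$.

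To send $s$ on $z$, we use the {\em block\/} $B_z(s)=e^Jfe^sf^J$.

{\em Claim.} Let $w$ be any string, and let $v$ be a catenation of blocks for arbitrary pairs. Inside $v$, the string $wv$ carries on $z$ one signal $s$ in each block $B_z(s)$, and no other signal except possibly one at the first event of $v$ from $\{e,f\}$. The exception requires $w\ne\eps$.

Indeed, the projection of a block onto $\{e,f\}$ is empty, a single run of length at least $J$, some $e^Jfe^sf^J$, or some $f^Jef^se^J$. Hence each nonempty projection begins and ends with a run of length at least $J$. The first $f$ of an occurrence of $efe^sf$ is a run of length one. Since $s\ge2$, the projection of $v$ has such runs only in the blocks $B_z(s)$, and each of them yields exactly the signal $s$. Suppose that this first $f$ lies in $w$ and the occurrence ends in $v$. The projection of $v$ begins with a run longer than $s$, so the occurrence must end at its first letter. This proves the claim.

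We now define $\A_j$. The {\em trace\/} of a string lists, in order of occurrence, the signals on the ports of $\A_j$, each tagged with its port. A {\em round\/} is a factor of the trace with exactly one signal for each port, in any order. A {\em reset round\/} consists of resets. A sequence of rounds {\em transmits\/} a tuple of words if its signals form the convolution of the tuple, followed by any number of columns $(\square,\dots,\square)$. We say that a string
\begin{itemize}
\item {\em arms\/} $\A_j$ if its trace begins with rounds transmitting a tuple of $P_j$, followed by a reset round;
\item {\em satisfies\/} $\A_j$ if its trace ends with a reset round, followed by rounds transmitting a tuple of $R_j$.
\end{itemize}
A finite transducer computes the trace, so both conditions are regular. Let $\A_j$ be a complete DFA marking the strings that satisfy it or do not arm it. Whether a string arms a copy is settled for all extensions as soon as each port of the copy has carried a reset.

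Let $S$ be a list of copies, and let $Z$ be the set of its ports in a fixed order. By completeness, $S$ generates all strings. Given $g\colon Z\to\Lambda^*$, pad all its values with $\square$ to a common length $t$, and put
\[
\mathit{send}(g)=\prod_{i=1}^{t}\prod_{z\in Z}B_z(g(z)_i),\qquad
\mathit{res}=\prod_{z\in Z}B_z(\circ).
\]
We extend assignments for a sublist to $Z$ by $\eps$.

Assume that $g$ satisfies $I_P(S')$ and that $I_R(S')$ is unsatisfiable. By the claim, $\mathit{send}(g)\,\mathit{res}$ arms all copies in $S'$. A marked extension $w$ would satisfy all of them, and then $z\mapsto\mathit{last}_z(w)$ would satisfy $I_R(S')$. Hence $S$ is blocking.

Assume now that there is no such sublist, and let $w$ be any string. Put $w'=w\,\mathit{res}\,\mathit{res}$, and let $S'$ consist of the copies armed by $w'$. No extension of $w'$ arms another copy. The assignment $z\mapsto\mathit{first}_z(w')$ satisfies $I_P(S')$, and so some $g$ satisfies $I_R(S')$. The exceptional signals of the claim fall in the first factor $\mathit{res}$. Therefore $w'\,\mathit{send}(g)$ satisfies every copy in $S'$ and is marked. Hence $S$ is nonblocking.

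Finally, apply this equivalence to a single copy. Since $R_j\ne\emptyset$, the DFA $\A_j$ is nonblocking, and so it is a module.
\end{IEEEproof}

The second step provides the relations. We use unary relations $\Start$ and $\Stop$ and binary relations $\Step_a$, for $a\in\Delta$. A connected instance with both a $\Start$ and a $\Stop$ constraint is called {\em closed}. It {\em spells\/} the word $a_1\cdots a_n$ if there is a map $h$ from its variables onto $\{0,\dots,n\}$ such that
\begin{itemize}
\item $h(z)=0$ for each $\Start(z)$, and $h(z)=n$ for each $\Stop(z)$;
\item $h(z')=h(z)+1$ and $a=a_{h(z')}$ for each $\Step_a(z,z')$.
\end{itemize}

\begin{lem}[Histories]\label{histories}
Given a bounded machine $\M$, one can construct nonempty automatic relations $\Start$, $\Step_a$, $\Stop$, and $\Stop'$ such that a connected instance over the first three kinds is satisfiable iff it is not closed or it spells the header of an input accepted by $\M$. If $\Stop'$ is used in place of $\Stop$, the same holds with the words ``accepted by $\M$'' omitted.
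\end{lem}
\begin{IEEEproof}
The values are two {\em idle\/} letters $\sigma,\tau$ and the pairs $(u,v)$ with $u\in\Delta^*$ and $v\in(\Delta\cup\{\diamond\})^*$, each pair written as one two-track word.
\begin{itemize}
\item $\Start$ contains $\sigma$ and all $(u,\varphi(u))$ with $|u|\ge3$.
\item $\Step_a$ contains $(\sigma,\sigma)$, $(\tau,\tau)$, and all $((u,v),(u,\diamond v))$ with the following property. If $\diamond v$ has $i$ leading letters $\diamond$, then $i\le|u|$, $u_i=a$, and $u_1\cdots u_i$ is a prefix of a header.
\item $\Stop'$ contains $\tau$ and all $(u,\diamond^iv)$ with $v\in\Delta^*$ such that $y=u_1\cdots u_i$ is a header and $u$ is a prefix of $yv$.
\item $\Stop$ is defined as $\Stop'$, except that $u$ must also contain a letter holding the accepting state.
\end{itemize}
Apart from regular conditions, these definitions only compare letters at a bounded distance. Hence the relations are automatic.

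An instance without $\Stop$ is satisfied by the constant $\sigma$, and one without $\Start$ by the constant $\tau$. Consider a solution of a closed instance. If one variable were idle, then by connectivity all would have the same idle value, which violates $\Start$ or $\Stop$. So all values are pairs, and they have the same first component $u$. Starting from a $\Start$ variable and following the $\Step$ constraints in both directions, we see that each variable $z$ has the value
\begin{equation}\label{value}
(u,\diamond^{h(z)}\varphi(u))\quad\text{for some }h(z)\ge0 .
\end{equation}
The map $h$ is $0$ on the $\Start$ variables and grows by one along each $\Step$ constraint. Let $n$ be its maximum. The $\Step$ constraints say that $y=u_1\cdots u_n$ is a prefix of a header. For a $\Stop$ variable $z$, the word $u_1\cdots u_{h(z)}$ is a header, and so $h(z)=n$. Thus the instance spells the header $y$. Moreover, $u$ is a prefix of $y\varphi(u)$. By~\eqref{hist}, it is a prefix of the history, and it contains the accepting state.

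Conversely, let the instance spell, by a map $h$, the header $y$ of an accepted input. Take a prefix $u$ of the history that contains $y$ and the accepting state. Then~\eqref{value} is a solution. For $\Stop'$, omit the accepting state in both directions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $K$ be decidable in space $p$, and let $\flat$ be a new letter. Some bounded machine $\M$ accepts exactly the strings $x\flat^{p(|x|)}$ with $x\in K$. Apply Lemma~\ref{signals}, where the $R_j$ are the relations $\Start$, $\Step_a$, and $\Stop$ of $\M$, and each $P_j$ contains all tuples. A system $S$ over the resulting library is nonblocking iff $I_R(S)$ is satisfiable. By Lemma~\ref{single}, it suffices to give the two reductions for this library. All constructions are effective.

We first reduce to $K^\wedge$. Undirected reachability is decidable in logarithmic space~\cite{Rei08}, so we can enumerate the closed components of $I_R(S)$. Let such a component have the variable set $V$ and a $\Start$ variable $z_0$. Form the undirected graph on $V\times\{-|V|,\dots,|V|\}$ that joins $(z,i)$ to $(z',i+1)$ for each constraint $\Step_a(z,z')$. A map $h$ with $h(z_0)=0$ that grows by one along each $\Step$ constraint exists iff, for each $z$, exactly one vertex $(z,i)$ is reachable from $(z_0,0)$. In that case $h(z)=i$.

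We can therefore test in logarithmic space whether the component spells the header of a string $x\flat^{p(|x|)}$, and we can compute $x$. If some closed component fails the test, we output a string outside $K^\wedge$. Otherwise, we output the list of all the strings $x$. This is correct by Lemma~\ref{histories}.

To reduce from $K$, let $a_1\cdots a_n$ be the header of $x\flat^{p(|x|)}$. Take the constraints $\Start(z_0)$, $\Step_{a_i}(z_{i-1},z_i)$ for $i=1,\dots,n$, and $\Stop(z_n)$. Give each variable two fresh events, and take one copy for each constraint. The result is a $2$-line that is nonblocking iff $x\in K$.
\end{IEEEproof}

\begin{cor}[Possible complexities]\label{degrees}
\mbox{}
\begin{enumerate}
\item A language $K$ is $\le_{\log}$-equivalent to $\NB(\A)$ for some module $\A$ iff $K$ is in PSPACE and $K^\wedge\le_{\log}K$.
\item For each of the classes $\mathrm{NSPACE}(\log^kn)$, P, $\Sigma_k^p$, and $\Pi_k^p$, where $k\ge1$, some $\NB(\A)$ is complete for the class. In particular, there are infinitely many pairwise $\le_{\log}$-inequivalent problems $\NB(\A)$.
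\item If $\mathrm{P}\ne\mathrm{NP}$, then some $\NB(\A)$ is in NP but is neither in P nor NP-hard.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Disjoint union of systems gives $\NB(\A)^\wedge\le_{\log}\NB(\A)$, and this property is invariant under $\le_{\log}$-equivalence. Together with Theorem~\ref{main}, this proves~1. The classes in~2 have complete problems and are closed under $\le_{\log}$ and under $K\mapsto K^\wedge$. The classes $\mathrm{NSPACE}(\log^kn)$ form a strict hierarchy~\cite{Imm88}. For~3, apply Theorem~\ref{main} to a language in $\mathrm{NP}\setminus\mathrm{P}$ that is not NP-hard under polynomial-time Turing reductions~\cite{Lad75}.
\end{IEEEproof}

Thus the polylogarithmic space classes, which arise in~\cite{M18} from a bound on the number of automata, also arise without any such bound.

\begin{remark}
Let the modules of Lemma~\ref{signals} mark only the strings that satisfy them. The same proof shows that a system is nonblocking if $I_R(S)$ is satisfiable, and that it marks nothing otherwise. Hence Theorem~\ref{main} also holds for nonemptiness of the marked language. It likewise holds for the existence of a nonblocking supervisor, whichever events are controllable.
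\end{remark}

\subsection{Deciding Properties of a Module}
We now let the module be the input. Since logarithmic space differs from PSPACE, the two kinds of modules in the next theorem are disjoint without any assumption.

\begin{thm}[Tractability of a module]\label{rice}
Let $X$ be a set of modules that contains every $\A$ with $\NB(\A)$ in logarithmic space and no $\A$ with $\NB(\A)$ PSPACE-complete. Then neither $X$ nor its complement is recursively enumerable.
\end{thm}
\begin{IEEEproof}
Let QBF be the PSPACE-complete language of true quantified Boolean formulas. Given a Turing machine $\N$, let $K_1$ consist of those $x$ in QBF for which $\N$ halts on the empty tape within $|x|$ steps, and let $K_2=\mathrm{QBF}\setminus K_1$. Compute the modules $\A_1$ and $\A_2$ of Theorem~\ref{main} for $K_1$ and $K_2$.

If $\N$ does not halt, then $K_1=\emptyset$ and $K_2=\mathrm{QBF}$, so $\A_1\in X$ and $\A_2\notin X$. If $\N$ halts, then $K_2$ is finite and $K_1$ is PSPACE-complete, so $\A_1\notin X$ and $\A_2\in X$. Thus non-halting reduces both to $X$ and to its complement.
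\end{IEEEproof}

Unless $\mathrm{P}=\mathrm{PSPACE}$, every effectively checkable sufficient condition for polynomial verification therefore misses some module whose problem is in logarithmic space.

A designer might instead want a module for which no verification is needed. This property cannot be recognized either.

\begin{thm}[Nonblocking by construction]\label{always}
Given a complete module $\A$ without local events, the problem whether every system over $\{\A\}$ is nonblocking is undecidable. It is complete for the co-recursively enumerable sets.
\end{thm}
\begin{IEEEproof}
Blocking systems can be enumerated, which gives the upper bound. For hardness, let $\N$ be a Turing machine. Let $\M$ be a bounded machine that accepts an input of length $n$ unless $\N$ halts on the empty tape within $n$ steps. Apply Lemma~\ref{signals}, where the $R_j$ are the relations $\Start$, $\Step_a$, and $\Stop$ of $\M$, and the $P_j$ are the same relations with $\Stop'$ in place of $\Stop$.

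If $\N$ does not halt, then $\M$ accepts every input. By Lemma~\ref{histories}, $I_R(S')$ is then satisfiable whenever $I_P(S')$ is, so every system is nonblocking. If $\N$ halts, let $S$ be the line spelling the header of a rejected input. Then $I_P(S)$ is satisfiable and $I_R(S)$ is not, so $S$ is blocking. Lemma~\ref{single} turns the library into one module.
\end{IEEEproof}

\subsection{One Shared Event per Link}
Signals need two events. Across a link with one event, the two sides of a line only have to agree on how often that event occurs. Tree networks with such links were considered in~\cite{KS88}, for processes without marked states. We show that, with marked states, agreement on counts already lets a fixed module realize every language in the second level $\Pi_2^p$ of the polynomial hierarchy.

\begin{thm}[One-event lines]\label{lines}
Nonblockingness of $1$-lines of arbitrary DFAs is in $\Pi_2^p$. Conversely, for every language $K$ in $\Pi_2^p$, there is a module $\A$ with local events such that
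\[
K\le_p\NB(\A)\le_pK^\wedge .
\]
The first reduction produces only $1$-lines whose architecture is a path. The second applies to all systems over $\{\A\}$.
\end{thm}

We first express $K$ by a finite automaton that moves over a guessed read-only tape, that is, by a checking automaton~\cite{Gre69}. We use the classical idea that an incorrect computation can be exposed locally~\cite{Har67}. We then store the whole tape in one event count.

Let $K$ be in $\Pi_2^p$. In polynomial time, one can map $x$ to a formula $\psi_x=\forall Y\exists Y'\chi$, with $\chi$ in conjunctive normal form, that is true iff $x\in K$~\cite{Wra76}. We may assume that no clause contains a variable with both signs. For a large enough polynomial $p$, there is a polynomial-time bounded machine $\M$ that {\em displays\/} $\psi_x$ on input $x\flat^{p(|x|)}$ as follows.
\begin{itemize}
\item Each variable is identified with a cell.
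\item Exactly one row contains a special state $q_\forall$. In this row, one track flags the cells of $Y$.
\item For each clause, one row contains a special state $q_\vee$. In this row, one track flags the positive literals with $+$ and the negative ones with $-$.
\end{itemize}
The two states occur in no other rows. On inputs of any other form, they do not occur at all.

A {\em program\/} is a word $\pi_1\cdots\pi_n$ over $(\Delta\setminus\{\#\})\cup\{\leftarrow\}$. It defines the {\em positions\/} $h_0=0$ and $h_i=h_{i-1}\pm1$, where the sign is negative iff $\pi_i={\leftarrow}$. The {\em program of an input\/} is
\[
c_0\leftarrow^Nc_1\leftarrow^N\cdots\leftarrow^Nc_t ,
\]
where $c_0,\dots,c_t$ are the rows of $\M$ up to the first halting row and $N$ is their length.

Given $\theta\in\{0,1\}^n$ and a {\em coloring\/} $\xi\colon\mathbb Z\to\{0,1\}$, the {\em reading\/} of a program is the word whose $i$th letter is $(\pi_i,\theta_i,\xi(h_{i-1}))$. We call $\xi(h_{i-1})$ the color of $\pi_i$. For a set $W$ of readings, a program is {\em good\/} if for every $\theta$ some coloring gives a reading in $W$.

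\begin{lem}[Programs]\label{programs}
There is a regular set $W$ such that a program is good iff it is not the program of an input $x\flat^{p(|x|)}$ with $x\notin K$.
\end{lem}
\begin{IEEEproof}
A {\em segment\/} is a maximal nonempty factor without $\leftarrow$. Let $W$ contain the readings with at least one of the following regular properties.
\begin{enumerate}
\item The program is not of the form $c_0\leftarrow^+c_1\cdots\leftarrow^+c_t$, where the $c_j$ are segments, $c_0$ is an initial row, and $c_t$ is the only segment with a halting state.
\item The first letters of two segments have different colors, or the last letters of two segments do.
\item Two consecutive segments each have exactly one letter of color $1$. This letter of the second segment differs from the value of $\varphi$ on this letter of the first segment and its two neighbors, with $\#$ beyond the ends.
\item In each segment with $q_\forall$, every flagged letter $\pi_i$ has color $\theta_i$. Each segment with $q_\vee$ has a letter flagged $+$ of color $1$ or a letter flagged $-$ of color $0$.
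\end{enumerate}

Consider a program that is not the program of any input, and assume that~1 fails. If two segments start at different positions or end at different positions, some coloring gives~2. Otherwise, all segments occupy the same positions, and some letter is not obtained by $\varphi$ from the preceding segment. Coloring only its position with $1$ gives~3. Thus the program is good.

For the program of an input, no reading has any of the properties 1--3. If the input is not of the form $x\flat^{p(|x|)}$, then~4 holds vacuously. If it is, then~4 says that the coloring satisfies $\chi$ and agrees on $Y$ with the assignment given by $\theta$. The program is then good iff $\psi_x$ is true.
\end{IEEEproof}

To store a coloring in an integer, we use the Collatz-like map $T(x)=\lfloor3x/2\rfloor$ on $\mathbb Z$. It is strictly increasing, and hence injective. The following fact is the analogue of Terras's theorem on parity vectors~\cite{Ter76}.

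\begin{lem}[Parities]\label{parities}
For every $k$, each word of $\{0,1\}^k$ is the sequence of parities of $z,T(z),\dots,T^{k-1}(z)$ for some integer $z$.
\end{lem}
\begin{IEEEproof}
If $z$ and $z'$ have the same parity, then $T(z)-T(z')=3(z-z')/2$. Hence, if $2^j$ is the largest power of two dividing $z-z'$, the parities of their iterates first differ at step $j$. The numbers $0,\dots,2^k-1$ thus give $2^k$ distinct words.
\end{IEEEproof}

\begin{example}
For $k=3$, the numbers $0,\dots,7$ give $000$, $111$, $010$, $100$, $001$, $110$, $011$, and $101$. Applying $T$ moves one position to the right, and undoing it moves one position back.
\end{example}

We now construct the library. Take a complete DFA $(Q,\cdot,\delta,q_0,F)$ for $W$, and add to it an unreachable marked state $\top$ with self-loops under all letters. Put $m=8|Q|$. Write each integer uniquely as $X=mx+s$ with $0\le s<m$, and identify $s$ with a tuple $(q,a,b,c)$ in $Q\times\{0,1\}^3$. We call $a,b,c$ the {\em tags\/} of $X$. Primed letters refer to a second integer $X'$.

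Let $\pi$ be a program letter or one of two new letters $\triangleright,\triangleleft$, and let $\kappa=(\theta,\alpha,\beta,\gamma)\in\{0,1\}^4$. The relation $R_{\pi,\kappa}$ consists of the pairs $(X,X')$ that satisfy
\[
a=\alpha,\qquad b'=\beta,\qquad c'=c\oplus\gamma
\]
and the two conditions in the row of $\pi$ below, where $\hat q=\delta(q,(\pi,\theta,x\bmod2))$:
\[
\begin{array}{c|cc|c}
\pi & \multicolumn{2}{c|}{\text{conditions}} & (\lambda,\mu)\\\hline
\text{in }\Delta & x'=T(x) & q'=\hat q & (3,2)\\
\leftarrow & x=T(x') & q'=\hat q & (2,3)\\
\triangleright & x'=x & q'=q_0 & (1,1)\\
\triangleleft & x'=x & q\in F & (1,1)
\end{array}
\]
The last column defines two numbers $\lambda,\mu$ for each $\pi$. In every case $|\lambda x-\mu x'|\le1$, and hence
\begin{equation}\label{slack}
|\lambda X-\mu X'|\le4m\quad\text{for all }(X,X')\in R_{\pi,\kappa}.
\end{equation}
Since $T(x+2i)=T(x)+3i$, the relation is invariant under adding or subtracting $(12m,\,12m\lambda/\mu)$. Membership in it therefore depends only on $\lambda X-\mu X'$ and on $X\bmod12m$.

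The DFA $\A_\pi$ has two events $\ell,r$ and the sixteen local events $\kappa$. In $\A_\triangleright$, the event $\ell$ is also local, and in $\A_\triangleleft$, so is $r$. The initial state is not marked, and its only transitions lead under each $\kappa$ to $(\kappa,0,0)$. The other states are the triples $(\kappa,d,\rho)$ with $|d|\le4m$ and $\rho\in\mathbb Z_{12m}$. Their transitions are
\[
(\kappa,d,\rho)\xrightarrow{\ell}(\kappa,d+\lambda,\rho+1),\quad
(\kappa,d,\rho)\xrightarrow{r}(\kappa,d-\mu,\rho),
\]
whenever the target exists. After $X$ events $\ell$ and $X'$ events $r$, the state is $(\kappa,\lambda X-\mu X',X\bmod12m)$. We mark it iff $(X,X')\in R_{\pi,\kappa}$, which is well defined by the invariance above.

Thus, after one local choice, $\A_\pi$ is a bounded buffer with batch sizes at most three, together with a modular counter. A {\em chain\/} is a list of copies of such DFAs with distinct events $e_0,\dots,e_n$, where the events $\ell,r$ of the $i$th copy are $e_{i-1},e_i$ and all events $\kappa$ are unshared. As the events declared local are not shared, $\triangleright$ can only be first and $\triangleleft$ only last.

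\begin{lem}[Chains]\label{chains}
A chain with the letters $\triangleright\,\pi_1\cdots\pi_k\,\triangleleft$ is nonblocking iff the program $\pi_1\cdots\pi_k$ is good. Every chain that lacks $\triangleright$ or $\triangleleft$ is nonblocking.
\end{lem}
\begin{IEEEproof}
Let the chain have $n$ copies. We first show that it is nonblocking iff, for all choices $\kappa_1,\dots,\kappa_n$, there are integers $X_0,\dots,X_n$ such that each $(X_{i-1},X_i)$ is in the relation of the $i$th copy for $\kappa_i$.

If the chain is nonblocking, the string $\kappa_1\cdots\kappa_n$ has a marked extension, and the numbers of occurrences of the $e_i$ in it are a solution.

Conversely, take a generated string and extend it so that every copy has made its choice. Let $C_i$ count the occurrences of $e_i$, and let $(X_i)$ be a solution for these choices. Let $\lambda_i,\mu_i$ belong to the $i$th copy. The numbers
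\[
Z_i=12m\cdot6^n\prod_{j\le i}\lambda_j/\mu_j
\]
are positive multiples of $12m$, and $\lambda_iZ_{i-1}=\mu_iZ_i$. Adding $(Z_i)$ to a solution gives a solution, so we may assume that $X_i\ge C_i$ for all $i$.

While $(C_i)\ne(X_i)$, choose among the indices with $C_i<X_i$ one that minimizes $C_i/Z_i$. We claim that $e_i$ is enabled. If $i\ge1$, it lowers the value $d=\lambda_iC_{i-1}-\mu_iC_i$ of the $i$th copy by $\mu_i$. If $C_{i-1}<X_{i-1}$, then $d\ge0$ by minimality, so $d-\mu_i\ge-3$. If $C_{i-1}=X_{i-1}$, then
\[
d-\mu_i\ge\lambda_iX_{i-1}-\mu_iX_i\ge-4m
\]
by~\eqref{slack}. Symmetrically, if $i<n$, the value of copy $i+1$ stays at most $4m$. We execute $e_i$ and repeat. The counts eventually equal $(X_i)$, and the state is then marked.

It remains to see when solutions exist. The tags can always be chosen: each tag $a$ or $b$ is prescribed by at most one copy, and the tags $c$ can be set from left to right. If $\triangleright$ is missing, take all $x$-parts equal to $0$ and all states equal to $\top$. If $\triangleright$ is present and $\triangleleft$ is missing, take all $x$-parts equal to $0$ and follow $\delta$ from $q_0$.

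Now let both be present. Denote by $x_{i-1}$ and $x_i$ the $x$-parts before and after $\pi_i$, and let $h$ be the least position of the program. Since $T$ is injective, induction in both directions from an index with position $h$ shows that the equations for the $x$-parts have exactly the solutions
\[
x_i=T^{h_i-h}(z),\qquad z\in\mathbb Z .
\]
So the parity of $x_i$ depends only on $z$ and $h_i$. By Lemma~\ref{parities}, these parities range over all colorings of the visited positions. The conditions on the states say that the corresponding reading is in $W$, where $\theta$ is given by the choices. Hence solutions exist for all choices iff the program is good.
\end{IEEEproof}

In particular, each $\A_\pi$ is nonblocking, and so these DFAs form a library.

\begin{IEEEproof}[Proof of Theorem~\ref{lines}]
We start with membership in $\Pi_2^p$. Suppose that two alphabets share one event, and that two strings over them contain it equally often. Then they are the projections of a common string. By induction, a $1$-line can move from one tuple of states to another iff each DFA has a path between its two states such that neighbors use their shared event equally often.

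The event counts of the paths between two states are described by an existential Presburger formula computable in polynomial time, and satisfiability of such formulas is in NP~\cite{SSMH04}. So reachability in $1$-lines is in NP. Nonblockingness says that, for every tuple with a certificate of reachability, there is a marked tuple with a certificate that it can be reached from the former. This is a $\Pi_2^p$ condition.

For the converse, Lemma~\ref{single} lets us use the library of all $\A_\pi$. To reduce from $K$, map $x$ to the chain that consists of $\triangleright$, the program of $x\flat^{p(|x|)}$, and $\triangleleft$. This is correct by Lemmas~\ref{programs} and~\ref{chains}.

To reduce to $K^\wedge$, consider any system over the library. Suppose that an event is the event $\ell$ of two copies. Let them choose different values of $\alpha$. They then require different tags $a$ of the same count and are never marked together, so the system is blocking. The same holds for $r$ and $\beta$.

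Otherwise, every connected part is a chain or a ring, that is, a cyclic sequence of copies in which the event $r$ of each is the event $\ell$ of the next. In a ring, let the copies choose values $\gamma$ with an odd sum. The equations $c'=c\oplus\gamma$ then have no solution, and the system is blocking. In all these cases, we output a string outside $K^\wedge$.

In the remaining case, all parts are chains. We output the list of all $x$ such that some chain consists of $\triangleright$, the program of $x\flat^{p(|x|)}$, and $\triangleleft$. This takes polynomial time, and it is correct by Lemmas~\ref{programs} and~\ref{chains}.
\end{IEEEproof}

\begin{remark}
In~\cite{M18}, membership in NP is stated for systems with only one shared event in total. That is a different architecture, and we do not use the result. Its proof passes to the composition of the projections onto the shared event, which may hide blocking caused by local events. For instance, the trim DFAs marking $\{ba,caa\}$ and $\{a\}$ block after $c$, although their projections onto $\{a\}$ compose to a nonblocking DFA. Local choices of this kind supply the universal quantifier in Theorem~\ref{lines}.
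\end{remark}

\subsection{Architectures on Which Every Module Is Tractable}
Let $\C$ be a class of bipartite graphs whose two sides are designated as copies and events. By $\NB(\Gamma)$ {\em on $\C$}, we mean the problem under the promise that the architecture is in $\C$. The first part of the next theorem adapts the standard removal of identical branches in graphs of bounded tree-depth, cf.~\cite{Wro18}. Theorem~\ref{lines} shows that it cannot be extended.

\begin{thm}[Architectures]\label{arch}
Let $\C$ be closed under subgraphs.
\begin{enumerate}
\item If the paths in the graphs of $\C$ have bounded length, then $\NB(\Gamma)$ on $\C$ is in P for every library $\Gamma$.
\item Otherwise, every language in $\Pi_2^p$ is polynomial-time Turing equivalent to $\NB(\A)$ on $\C$ for some module $\A$. Unless $\mathrm{P}=\mathrm{NP}$, it is undecidable whether $\NB(\A)$ on $\C$ is in P for a given $\A$.
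\end{enumerate}
\end{thm}
\begin{IEEEproof}
For~1, call several subsystems {\em twins\/} if they are equal up to a renaming of events that each of them shares with nothing outside itself. Assume that each twin composes to a DFA with at most $s$ states. We claim that if there are more than $s$ twins, deleting one does not affect nonblockingness.

A run of the larger system projects to a run of the smaller one. A run of the smaller system extends to the larger one if the extra twin imitates a chosen twin. Consider a state of the larger system in which two twins are in the same state, and the state of the smaller system obtained by dropping one of the two. It follows that the former is reachable iff the latter is, and that the former can reach a marked state iff the latter can. Up to a permutation of the twins, every state of either system occurs in such a pair, by the pigeonhole principle. This proves the claim.

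Let the paths have at most $d$ vertices, and let the modules have at most $g$ events and $s_0$ states. We may assume that the architecture is connected. A depth-first search tree of it has at most $d$ levels, and every edge joins a vertex to an ancestor. We prune the tree from the bottom.

Consider a vertex $v$, and assume that the subtree of each child has been reduced to at most $b$ copies, where $b$ depends only on $d$ and $\Gamma$. Let $U$ consist of $v$ and its ancestors. At most $dg$ of these subtrees contain an event of a copy in $U$. Each of the others shares only events of $U$ with the rest of the system. Up to a renaming of the events outside $U$, these subtrees fall into boundedly many classes, and the members of a class are twins. By the claim, we may keep only $s_0^b$ subtrees of each class. The subtree of $v$ then also has a bounded number of copies. After $d$ levels, which take polynomial time, a system of bounded size remains.

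For~2, the class $\C$ contains all paths, and so the first statement follows from Theorem~\ref{lines}. The module there is computable from a polynomially clocked machine for $x\mapsto\psi_x$. Given a Turing machine $\N$, apply this to the language of those $x$ in a fixed $\Pi_2^p$-complete language for which $\N$ does not halt within $|x|$ steps. The resulting problem is in P if $\N$ halts, and it is $\Pi_2^p$-hard otherwise.
\end{IEEEproof}

\section{Conclusion}
Fixing the types of the components does not lead to a finite classification of modular nonblockingness. Up to Turing reductions, every complexity in PSPACE occurs, and every complexity in $\Pi_2^p$ occurs with one shared event per link. Among subgraph-closed restrictions of the architecture, only a bound on the length of paths makes all libraries tractable, unless $\mathrm{P}=\mathrm{NP}$.

The modules constructed here are large, and our results do not rule out a classification for restricted kinds of modules. Natural candidates are modules with two states and buffers without local choices or counters. It would also be interesting to know whether the hardness in Theorem~\ref{lines} needs two multiplicatively independent batch sizes.

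\end{document}
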